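\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\di}{\mathrm{i}}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1.}}

\begin{document}

\title[Sample size for detecting residual correlation]{On the sample size needed to detect residual correlation in an autoregression started at zero}
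\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the minimax number of observations needed to decide whether the noise of a Gaussian autoregression of large order $p$, started at zero, is white or is autocorrelated of order $q\le p$. The alternative is causal, and its $q$ additional lags explain at least a fixed share of the stationary residual variance. If the null hypothesis allows characteristic roots of modulus up to any fixed $a>1$, this number is of order $p^2/\log p+p^2q/\log^2p$, and it is equivalent to $p^2/(2\log p)$ for fixed $q$. The Breusch-Godfrey statistic attains these bounds once its critical value is enlarged by a logarithmic factor. If explosive roots are excluded from the null, the number falls to $pq$ up to logarithmic factors, and a constrained least squares test attains it.
\end{abstract}

\maketitle

\section{Introduction}

Checking the residuals of a regression for serial correlation has been routine since Durbin and Watson \cite{DW}. Their statistic is misleading when past values of the response are among the regressors \cite{NW}, and this led to the procedures of Durbin \cite{Du}, Box-Pierce \cite{BoP}, Ljung-Box \cite{LB} and Breusch-Godfrey \cite{Br}--\cite{Go}. Extending \cite{BP}--\cite{P13}, Pro\"ia \cite{P} studies the model
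\begin{equation}\label{Mod}
\cA(L)Y_t=Z_t,\qquad \cB(L)Z_t=V_t,
\end{equation}
with zero initial values, where $L$ is the lag operator, $\cA$ and $\cB$ are causal polynomials of degrees $p$ and $q$, and $(V_t)$ is white. He identifies the limits $\theta^*$ and $\rho^*$ of the least squares estimators of their coefficients, and builds a test of $\cB=1$ which is consistent outside a set of pathological parameters. He leaves the description of that set open, and argues that the value of $p$ matters little, so that the test can serve to find the order. These statements concern fixed parameters. They do not say which correlations remain invisible in a sample of length $n$, and that is our subject.

\smallskip

The answer depends strongly on $p$. Consider causal alternatives whose $q$ additional lags explain a share at least $\delta^2$ of the residual variance. Let $n^*_a(p,q)$ be the number of observations needed to separate them from all AR($p$) models with characteristic roots of modulus at most $a$. For Gaussian noise, fixed $\delta\in(0,1)$, $q\le p$ and $p\to\infty$, we prove that
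\[
n^*_a(p,q)\asymp\frac{p^2}{\log p}+\frac{p^2q}{\log^2p}\quad\text{for fixed }a>1,\qquad n^*_1(p,q)=pq\,(\log p)^{O(1)}.
\]
When $a>1$ and $q=p^{o(1)}$ we obtain the exact constant. It comes from the detection boundary, which for $q=n^{o(1)}$ is
\[
\delta^2=n^{-1+o(1)}\,e^{p^2/n}\,L_{q-1}(-p^2/n)^2,
\]
where $L_{q-1}$ is the Laguerre polynomial. For example, once $p^2\ge(1+\veps)\,n\log n$, there is a causal model whose noise has first-order correlation $0.99$ and which no test can tell from a slightly explosive AR($p$) model with white noise. The Breusch-Godfrey statistic, with a logarithmically enlarged critical value, reaches this boundary. To go further one has to use causality in the fit, which ordinary least squares does not do.

\smallskip

For fixed parameters, Nielsen \cite{Ni} proves that the likelihood ratio and Breusch-Godfrey statistics keep their chi-square limits whatever the roots, so that the order can be tested before the roots are located. Our results give the worst-case price of this convenience, a factor $p$ in the sample size up to logarithms. Berk \cite{Be} and Jirak \cite{Ji} treat growing orders for well-conditioned stationary processes, and Boucheron and Gassiat \cite{BG} study error exponents for fixed orders. In system identification, Simchowitz \textit{et al.} \cite{Sim} obtain bounds without mixing, while Tsiamis and Pappas \cite{TP} show that estimating a poorly excited system can be exponentially hard. The square of the number of unit roots also appears in the accumulated forecast loss \cite{LW}. We know of no earlier determination of the sample size for order testing over the whole causal region.

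\smallskip

Section 2 sets up the problem and Section 3 contains the lower bounds. Section 4 analyses least squares without any stability margin, and Section 5 gives the tests and the main theorems. The longer proofs are gathered in an appendix. They use orthogonal polynomials on the circle \cite{Si}, a filter adapted from the Christoffel function construction of Ostrovskii \cite{Os}, and a displacement identity of the kind surveyed in \cite{KS}.

\smallskip

\noindent\textbf{Notations.} A vector $(y_1,\dots,y_n)$ is identified with the polynomial $\sum y_tz^{t-1}$. For a power series $h$, $[h]_n$ is its part of degree less than $n$, and $Sy=[zy]_n$. On the unit circle $\dT$, $\int h$ and $|E|$ refer to normalized Lebesgue measure. Then $\|h\|$ is the $L^2$ norm, equal to the euclidean norm of the coefficients, $\|h\|_\infty$ is the supremum, and $\|h\|_W$ is the sum of the moduli of the coefficients. We write $x\lesssim y$ or $x=\wt O(y)$ when $|x|\le y\log^Kn$ for large $n$, with an exponent $K$ independent of the model. An event holds \textit{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$, uniformly over the orders and coefficients allowed in the statement.

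\section{On the testing problem and its parameters}

Let $p,q\ge1$ and $d=p+q$. We observe $Y=(Y_1,\dots,Y_n)$, where
\[
C(L)Y_t=V_t\quad\text{for }t\ge1,\qquad Y_t=0\quad\text{for }t\le0,
\]
and $C$ is a real polynomial of degree at most $d$ with $C(0)=1$. Thus $Y=[V/C]_n$, and \eqref{Mod} corresponds to $C=\cA\cB$. The law of $Y$ is denoted by $\dP_C$, and $C$ is \textit{causal} if it has no zero in $|z|\le1$. Throughout, the $V_t$ are independent with a fixed common law which is centered, sub-Gaussian and has a bounded density. Our statistics are scale invariant, so we take the variance equal to $1$.

For $1\le a\le\infty$, let $\Theta_a$ be the set of real polynomials $A$ of degree at most $p$ with $A(0)=1$ and no zero in $|z|<1/a$. Thus $\Theta_1$ consists of the non-explosive AR($p$) models and $\Theta_\infty$ of all of them. For causal $C$, put
\[
R^2(C)=1-\Big(\min_{A\in\Theta_\infty}\|A/C\|^2\Big)^{-1}.
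\]
The minimum is attained at the coefficients $\theta^*$ of \cite{P}, and is the stationary variance of the corresponding residual. Hence $R^2$ is the share of that variance explained by $q$ more lags. It vanishes exactly when $\deg C\le p$. We test
\[
\mathcal H_0: C\in\Theta_a\qquad\text{against}\qquad\mathcal H_1: C\text{ is causal and }R(C)\ge\delta.
\]
The \textit{risk} of a test is the sum of its largest error probabilities under $\mathcal H_0$ and under $\mathcal H_1$, and $\cR_n(a,\delta)$ is the infimum over all tests. Unless they are said to be fixed, $p$, $q$ and $\delta\in(0,1)$ may depend on $n$.

Our first lemma bounds $R$ by the first coefficients of an all-pass filter. Write $\wt C(z)=z^dC(1/z)$ and, for $A\in\Theta_\infty$, $\wt A(z)=z^pA(1/z)$.

\begin{lem}\label{LemR}
If $C$ is causal and $s=[\wt C/C]_q$, then $R^2(C)\le2\|s\|_\infty^2$.
\end{lem}
\begin{proof} Given in the appendix. \end{proof}

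\noindent The detection boundary involves the functions of $c\ge0$
\[
\cL_q(c)=L_{q-1}(-c)=\sum_{j<q}\binom{q-1}{j}\frac{c^j}{j!},\qquad\Lambda_q(c)=e^c\,\cL_q(c)^2.
\]
With $(q)_j=q(q+1)\cdots(q+j-1)$, the Laguerre generating function and Kummer's transformation read
\begin{equation}\label{Lag}
\sum_{q\ge1}\cL_q(c)z^{q-1}=\frac{e^{cz/(1-z)}}{1-z},\qquad e^c\cL_q(c)=\sum_{j\ge0}\frac{(q)_j\,c^j}{j!^2}.
\end{equation}

\begin{lem}\label{LemLam}
The function $\log\Lambda_q(c)$ vanishes at $0$, is increasing and concave in $c$, and is convex in $\log c$. With absolute constants,
\[
c\le\log\Lambda_q(c)\le c+4\sqrt{qc},\qquad1+\log\Lambda_q(c)\asymp1+c+\sqrt{qc}.
\]
If $qc\to\infty$ and $c/q\to0$, then $\log\Lambda_q(c)\sim4\sqrt{qc}$.
\end{lem}
\begin{proof}
The polynomial $\cL_q$ has negative real zeros and positive coefficients, which gives the concavity and the convexity. Also $\cL_q(c)\le\sum(qc)^j/j!^2\le e^{2\sqrt{qc}}$. If $c\ge q-1$ then $\sqrt{qc}\le c+1$. Otherwise the term of index $j=\lfloor\sqrt{(q-1)c/e}\rfloor$ is at least $e^j$. For the last claim, apply Stirling's formula to the term of index $\lfloor\sqrt{qc}\rfloor$.
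\end{proof}

\noindent Finally, let $\kappa_N(C)$ be the minimum of $\|C\Phi\|^2$ over monic $\Phi$ of degree $N$. It is the error made in predicting the moving average $C(L)V_t$ from $N$ past values. A bound of order $d^2/N$ on its logarithm follows from the construction of Hal\'asz and K\'os described in \cite{Er}, but we need the leading constant.

\begin{lem}\label{LemKap}
If $N\to\infty$ and $\log^3N\le d=o(N)$, then $\log\kappa_N(C)\le(1+o(1))\,d^2/N$ uniformly over causal $C$ of degree at most $d$.
\end{lem}
\begin{proof} Given in the appendix. \end{proof}

\section{On the correlation that no test can detect}

In this section the noise is Gaussian. The Kullback-Leibler divergence then satisfies
\begin{equation}\label{KL}
\mathrm{KL}(\dP_C,\dP_A)=\tfrac12\,\dE\|[(A/C-1)V]_n\|^2\le\tfrac n2\,\|[A/C-1]_n\|^2.
\end{equation}
By Pinsker's inequality, it suffices to find pairs for which the right-hand side tends to zero. We build them with unit roots, and make the alternative causal as follows.

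\begin{lem}\label{LemUnit}
Let $C_r(z)=U(rz)B(z)$, where $U$ and $B$ are real, $U(0)=B(0)=1$, all zeros of $U$ lie on $\dT$ and $B$ is causal. Let $r\uparrow1$ with $n$ fixed. Then $\dP_{C_r}\to\dP_{C_1}$ in total variation. If $\deg U>p$, then $R(C_r)\to1$. If $\deg U=p$, then $R^2(C_r)\to1-\|1/B\|^{-2}$, and the minimizer $A_r$ defining $R(C_r)$ satisfies $A_r\to U$ and $A_r/C_r\to1/B$ in $L^2$.
\end{lem}
\begin{proof}
The first claim follows from the convergence of the densities. If $\|A_r/C_r\|$ is bounded along a sequence, so is $A_r$. By Fatou's lemma, any limit point $A$ has $\|A/C_1\|\le\liminf\|A_r/C_r\|$, so $U$ divides $A$. This is impossible if $\deg U>p$. If $\deg U=p$ it forces $A=U$, while the choice $U(rz)$ shows that $\|A_r/C_r\|\le\|1/B\|$. Convergence almost everywhere and convergence of the norms give convergence in $L^2$.
\end{proof}

\begin{thm}\label{ThmLow}
Let the noise be Gaussian, and fix $a>1$, $\veps>0$ and $\delta_0<1$. If $q\le\sqrt n$, $\delta\le\delta_0$ and
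\[
n\delta^2\le n^{-\veps}q^{-5}\Lambda_q(p^2/n),
\]
then $\cR_n(a,\delta)\to1$.
\end{thm}
\begin{proof} Given in the appendix. \end{proof}

\noindent For $q=1$, the alternative in the proof is $\cA(z)=(1-rz)^p$ and $\cB(z)=1-\rho z$, with $r$ close to $1$. Every fixed $\rho\in(0,1)$ is undetectable when $p^2\ge(1+\veps)\,n\log n$. Yet the last coefficient of $\cA$ has modulus close to $1$, and $\rho^*$ is close to $\rho$ by Lemma \ref{LemUnit}. Neither of the degeneracies $\theta_p=0$ and $\rho^*=0$ of \cite{P} is involved. The cause is that a polynomial of degree a little above $\sqrt n$ can be large at one end of $\{1,\dots,n\}$ and small at all the other points, a phenomenon familiar from \cite{BEK}.

When explosive roots are forbidden, a different construction gives a smaller bound.

\begin{thm}\label{ThmLow1}
Let the noise be Gaussian and fix $\delta\in(0,1)$. If $p\to\infty$, $q\le p$ and $n\le pq/\log^5p$, then $\cR_n(1,\delta)\to1$.
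\end{thm}
\begin{proof} Given in the appendix. \end{proof}

\section{On the behavior of the least squares residuals}

Let $\Pi_j$ be the orthogonal projection on $\cX_j=\mathrm{span}(SY,\dots,S^jY)$, and $\RSS_j=\|Y-\Pi_jY\|^2$. Since $Y-V\in\cX_d$, the signal missed by the fit of order $p$ is
\[
D=\|(\Pi_d-\Pi_p)(Y-V)\|=\min_{A\in\Theta_\infty}\|[(A/C-1)V]_n\|,
\]
and
\begin{equation}\label{Tri}
\big|(\RSS_p-\RSS_d)^{1/2}-D\big|\le\|(\Pi_d-\Pi_p)V\|.
\end{equation}
We begin with a preliminary estimate, in which $C$ need not be causal.

\begin{prop}\label{PropPre}
If $d\le n/\log^3n$, then w.h.p. $\|V\|^2=n+\wt O(\sqrt n)$, $\|\Pi_dV\|^2\lesssim d$ and, for all $A\in\Theta_\infty$,
\[
n\int\min(1,|A/C-1|^2)\lesssim d+\|[(A/C-1)V]_n\|^2.
\]
\end{prop}
\begin{proof} Given in the appendix. \end{proof}

\noindent At the threshold $d$ is about $\sqrt n$, and using this bound in \eqref{Tri} would lose a factor $2$ in the sample size for fixed $q$. The next result removes the contribution of the $p$ fitted coefficients. Again, $C$ need not be causal.

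\begin{prop}\label{PropNoise}
Suppose that $d^2\le n\log^2n$. For every $K$ there is $K'$ such that, w.h.p.,
\[
D^2\le d\log^Kn\quad\Longrightarrow\quad\|(\Pi_d-\Pi_p)V\|^2\le q\log^{K'}n.
\]
\end{prop}
\begin{proof} Given in the appendix. \end{proof}

\noindent It remains to compare the signal in the sample with the stationary quantity $R$.

\begin{prop}\label{PropSig}
If $C$ is causal and $d^2\le n\log^2n$, then w.h.p.
\[
nR^2(C)\le11\,q\,D^2\,\Lambda_q(d^2/n)^{1+o(1)}.
\]
\end{prop}
\begin{proof} Given in the appendix. \end{proof}

\section{Two testing procedures and their optimality}

Consider the statistics
\[
Q_n=n\,\frac{\RSS_p-\RSS_d}{\RSS_p},\qquad Q_n^c=n\,\frac{\min_{A\in\Theta_1}\|[AY]_n\|^2-\RSS_d}{\RSS_d}.
\]
Whenever the last fitted coefficient is nonzero, $\cX_p$ and the $q$ lagged residuals span $\cX_d$. Then $Q_n$ is exactly the Breusch-Godfrey statistic.

\begin{thm}\label{ThmUp}
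There is an absolute constant $K$ such that, if $\veps>0$ is fixed and
\[
n\delta^2\ge n^\veps q^2\Lambda_q(d^2/n),
\]
the test rejecting when $Q_n>q\log^Kn$ has risk tending to $0$ for the null $\Theta_\infty$.
\end{thm}
\begin{proof}
The assumption gives $\Lambda_q(d^2/n)\le n$, hence $d^2\le n\log n$. W.h.p., $\RSS_d=\|V\|^2-\|\Pi_dV\|^2$ lies in $[n/2,2n]$. Under the null $D=0$, so $Q_n\lesssim q$ by \eqref{Tri} and Proposition \ref{PropNoise}. This fixes $K$. Under the alternative, acceptance implies $\RSS_p-\RSS_d\lesssim q$. Then \eqref{Tri} gives $D^2\lesssim d$ by Proposition \ref{PropPre}, and therefore $D^2\lesssim q$ by Proposition \ref{PropNoise}. Proposition \ref{PropSig} yields $nR^2\le n^{o(1)}q^2\Lambda_q(d^2/n)$, which contradicts $R\ge\delta$.
\end{proof}

\begin{thm}\label{ThmUp1}
There are absolute constants $K$ and $K'$ such that, if $n\delta^2\ge qd\log^{K'}n$, the test rejecting when $Q^c_n>d\log^Kn$ has risk tending to $0$ for the null $\Theta_1$.
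\end{thm}
\begin{proof}
For large $K'$, Proposition \ref{PropPre} applies and $\RSS_d\in[n/2,2n]$ w.h.p. Under the null, taking $A=C$ gives $Q_n^c\le2\|\Pi_dV\|^2\lesssim d$, which fixes $K$.

Under the alternative, let $A\in\Theta_1$ be a minimizer, $F=A/C$ and $x=[(F-1)V]_n\in\cX_d$. Acceptance gives $\|V+x\|^2\le\|V\|^2+\wt O(d)$. Hence $\|x\|^2\le2\|x\|\|\Pi_dV\|+\wt O(d)$, and $\|x\|^2\lesssim d$. On $\dT$,
\[
|\wt C/C-z^q\wt A/A|=|F/\bar F-1|\le4\min(1,|F-1|).
\]
Since $A\in\Theta_1$, the function $\wt A/A$ is analytic and bounded in the disc. Thus $z^q\wt A/A$ has no Fourier coefficient of index below $q$, and Proposition \ref{PropPre} gives $\|s\|^2\lesssim d/n$ for $s=[\wt C/C]_q$. By Lemma \ref{LemR}, $R^2\le2q\|s\|^2\lesssim qd/n$, a contradiction for large $K'$.
\end{proof}

\noindent Comparing the upper and lower bounds gives our two main results.

\begin{thm}\label{ThmBound}
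Let the noise be Gaussian, fix $1<a\le\infty$, $\veps>0$ and $\delta_0<1$, and suppose that $q=n^{o(1)}$ and $\delta\le\delta_0$. Then, for any sequence of orders $p$,
\[
\cR_n(a,\delta)\longrightarrow\begin{cases}0&\text{if }\ n\delta^2\ge n^{\veps}\,\Lambda_q(p^2/n),\\ 1&\text{if }\ n\delta^2\le n^{-\veps}\Lambda_q(p^2/n).\end{cases}
\]
In the first case the test of Theorem \ref{ThmUp} has vanishing risk.
\end{thm}
\begin{proof}
We have $d^2\le(1+1/\log n)\,p^2+(1+\log n)\,q^2$. By Lemma \ref{LemLam}, it follows that $\Lambda_q(d^2/n)\le n^{o(1)}\Lambda_q(p^2/n)$ when $\Lambda_q(p^2/n)\le n$. Apply Theorems \ref{ThmLow} and \ref{ThmUp} with $\veps/2$.
\end{proof}

\begin{thm}\label{ThmSize}
Let the noise be Gaussian, fix $\delta\in(0,1)$, and let $n_a^*(p,q)$ be the least $n$ such that $\cR_n(a,\delta)\le1/2$. Let $p\to\infty$ with $1\le q\le p$.
\begin{enumerate}
\item For fixed $1<a\le\infty$, $\ n_a^*(p,q)\asymp p^2/\log p+p^2q/\log^2p$.
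\item If moreover $q=p^{o(1)}$, then $n_a^*(p,q)\sim p^2/c$, where $\Lambda_q(c)=p^2$. In particular,
\[
n^*_a(p,q)\sim\frac{p^2}{2\log p}\ \text{ if }\ \frac q{\log p}\to0,\qquad n^*_a(p,q)\sim\frac{4p^2q}{\log^2p}\ \text{ if }\ \frac q{\log p}\to\infty.
\]
\item For an absolute constant $K$ and large $p$, $\ pq/\log^5p\le n_1^*(p,q)\le pq\log^Kp$.
\end{enumerate}
The upper bounds are attained by the tests of Theorems \ref{ThmUp} and \ref{ThmUp1}.
\end{thm}
\begin{proof} Given in the appendix. \end{proof}

\section{Concluding remarks}

For fixed $q$, the order of the autoregression has no effect on the exponent of the detection boundary as long as $p^2=o(n\log n)$. In that range the closing argument of \cite{P} is confirmed, uniformly over all causal models. Beyond $p^2=n\log n$, a test that stays valid for slightly explosive roots must miss some very strong correlations. Imposing non-explosive roots on the fit restores detection for orders up to $n$ divided by a power of $\log n$.

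\smallskip

These are worst-case statements, and the difficult models have many roots near the unit circle. The zero initial values are used throughout, and we make no claim for a stationary start. The exact constant is proved only for $q=p^{o(1)}$, and the case $q>p$ is not settled. We have not optimized the logarithms in the critical values. Finally, the minimization defining $Q_n^c$ is not convex, and it would be useful to find a computable substitute with the same sample size.

\section*{Technical appendix}

\noindent\textbf{Proof of Lemma \ref{LemR}.} The function $G=\wt C/C$ is a Blaschke product of degree $d$, and $\cK=\{P/C:\deg P\le d\}$ is the orthogonal complement of $zGH^2$ in the Hardy space $H^2$. Let $\Pi$ be the projection on $\cK$. By its definition, $R$ is the distance from $1$ to $\{P/C:\deg P\le p\}$. The antilinear isometry $f\mapsto G\bar f$ of $\cK$ reverses numerators. It sends $1$ to $G$ and this subspace to $\cK\cap z^qH^2$, whose complement in $\cK$ is $\{\Pi t:\deg t<q\}$. For $\deg t<q$ we have $\langle G,\Pi t\rangle=\langle s,t\rangle$ and
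\[
\|t\|^2-\|\Pi t\|^2=\sum_{k\ge1}|\langle t,z^kG\rangle|^2=\sum_{k\ge1}|\langle t,z^ks\rangle|^2\le\|s\|_\infty^2\|t\|^2.
\]
If $\|s\|_\infty^2\le1/2$, then $R^2=\sup_t|\langle s,t\rangle|^2/\|\Pi t\|^2\le2\|s\|^2$. Otherwise the claim follows from $R\le1$. \qed

\pf{Lemma \ref{LemKap}} We add the roots one at a time, while lengthening the past. Write $C=\prod_{j\le d}(1-a_jz)$ with $|a_j|<1$, let $C_j$ be the partial products, and put $c_j(k)=\log\kappa_k(C_j)$. Then $c_0=0$, and each $c_j$ is nonnegative and nonincreasing.

Fix $j$. Let $\varphi_k$ be the orthonormal polynomials for the weight $|C_{j-1}|^2$, and $\varphi_k^*(z)=z^k\overline{\varphi_k(1/\bar z)}$. Recall from \cite[Ch.~1]{Si} that $|\varphi_k|\le|\varphi_k^*|$ in the disc, and that
\[
\varphi^*_{k+1}=\frac{\varphi_k^*-\alpha_kz\varphi_k}{(1-|\alpha_k|^2)^{1/2}},\qquad e_k:=c_{j-1}(k)-c_{j-1}(k+1)=-\log(1-|\alpha_k|^2).
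\]
At $b=\bar a_j$, put $K_k=\sum_{i\le k}|\varphi_i(b)|^2$ and $M_k=\max_{i\le k}|\varphi_i^*(b)|^2$. Since $\varphi_i^*$ has unit norm, $M_k\le K_k$. Therefore
\[
r_k:=\log(K_k/M_k)\in[0,\log(k+1)],\qquad\log(M_{k+1}/M_k)\le2\sqrt{e_k}+e_k.
\]
On $\dT$, $|1-a_jz|=|z-b|$. So $\kappa_k(C_j)$ is the minimum of $\|C_{j-1}\Phi\|^2$ over monic $\Phi$ of degree $k+1$ vanishing at $b$. Expanding $\Phi$ in the $\varphi_i$ shows that this equals $\kappa_{k+1}(C_{j-1})K_{k+1}/K_k$. Hence
\begin{equation}\label{Step}
c_j(k)\le c_{j-1}(k)+2\sqrt{e_k}+r_{k+1}-r_k.
\end{equation}
Let $h=\lfloor(1-d^{-1/4})N/d\rfloor$ and $\xi=1-\sqrt d/N$, and let $G$ be geometric with $\dP(G=i)=(1-\xi)\xi^i$ for $i\ge0$. Set $\ell_j=\dE\,c_j(jh+G)$. Summation by parts and Jensen's inequality give $\dE(r_{jh+G+1}-r_{jh+G})\le(1-\xi)\log(3N)$. Moreover,
\[
\ell_{j-1}-\dE\,c_{j-1}(jh+G)\ge\sum_{i\ge0}e_{jh+i}\,\dP(i<G\le i+h)\ge h\xi^h\,\dE\,e_{jh+G}.
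\]
Average \eqref{Step} at $k=jh+G$ and use $2\sqrt{x}-h\xi^hx\le1/(h\xi^h)$. This gives
\[
\ell_j-\ell_{j-1}\le\frac1{h\xi^h}+\frac{\sqrt d\,\log(3N)}N=(1+o(1))\frac dN.
\]
Sum over $j$, and note that $\ell_d\ge c_d(N)\,\dP(dh+G\le N)=(1-o(1))\,c_d(N)$. \qed

\pf{Theorem \ref{ThmLow}} We may assume $a<\infty$. Define $\tau\in(0,1)$ by
\[
\frac{\tau^2}{1-\tau}=y:=\frac{4q^2\delta^2}{1-\delta^2}.
\]
For a probability vector $(\omega_1,\dots,\omega_q)$, let $B=1-\tau\sum\omega_kz^k$. Then $|B|\ge1-\tau$ in the closed disc. A random walk with step law $\omega$ enters $(lq,(l+1)q]$ within $lq+1$ steps, so the coefficients of $1/B$ in that block sum to at least $\tau^{lq+1}$. By the Cauchy-Schwarz inequality,
\[
\|1/B\|^2-1\ge\frac{\tau^2}{q(1-\tau^{2q})}\ge\frac y{2q^2}=\frac{2\delta^2}{1-\delta^2}.
\]
By Lemma \ref{LemUnit}, $C_r=(1-rz)^pB$ belongs to the alternative for $r$ close to $1$. It is therefore enough to imitate $C_1$.

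Given a real polynomial $\pi$ of degree less than $p$, and with $\omega_k=0$ for $k>q$, put
\[
A=(1-z)^p\Big(1-\tau\sum_{k\ge1}\pi(k)z^k\Big),\qquad g=\sum_{k\ge1}(\pi(k)-\omega_k)z^k.
\]
Then $A$ is a polynomial of degree at most $p$, and $A=(1-z)^p(B-\tau g)$. Since $\tau^2/(1-\tau)^2\le y(y+2)$, \eqref{KL} gives
\begin{equation}\label{KLB}
\mathrm{KL}(\dP_{C_1},\dP_A)\le\frac{n\tau^2\|[g]_n\|^2}{2(1-\tau)^2}=O\big(q^4n\delta^2\|[g]_n\|^2\big).
\end{equation}
If $\Lambda_q(p^2/n)\le qn^{\veps/2}$, the choice $\pi=0$ concludes the proof.

Otherwise, let $p'$ be the largest integer $p'\le p$ with $\Lambda_q(p'^2/n)\le n^4$, and let $c=p'^2/n$. By Lemma \ref{LemLam}, for large $n$,
\[
c=O(\log n),\qquad1\le qc=O(\log^2n),\qquad p'\ge n^{1/4},
\]
and $\Lambda_q(c)\ge n^{4-o(1)}$ if $p'<p$. In both cases $q^5n\delta^2/\Lambda_q(c)$ is bounded by a negative power of $n$. So the right-hand side of \eqref{KLB} tends to zero if we achieve
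\begin{equation}\label{Goal}
\|[g]_n\|^2\lesssim q/\Lambda_q(c).
\end{equation}
Let $M=n-q-2$, and let $H_l$ be the discrete Chebyshev polynomials, orthogonal on $\{0,\dots,M\}$ with $H_l(0)=1$. By \cite[Sec.~9.5]{KLS}, their values at negative integers and their squared norms are
\begin{gather*}
H_l(-s)=\sum_{j=0}^l\frac{(s)_j}{j!^2}\prod_{i=0}^{j-1}\frac{(l-i)(l+i+1)}{M-i}>0,\\
h_l=\frac{M+l+1}{2l+1}\prod_{i=1}^l\frac{M+i}{M-l+i}.
\end{gather*}
Set $\cK(x)=\sum_{l<p'}H_l(-q)H_l(x)/h_l$, and choose
\[
\pi(k)=\frac{\cK(k-q-1)}{\cK(-1)+\dots+\cK(-q)},\qquad\omega_k=\pi(k)\quad(1\le k\le q).
\]
Orthogonality gives $\sum_{x=0}^M\cK(x)^2=\cK(-q)$, so $\|[g]_n\|^2\le1/\cK(-q)$.

Let $(1-1/\log n)\,p'\le l<p'$ and $c_1=(1-3/\log n)\,c$. For $j\le\log^3n$, the product in $H_l(-q)$ is at least $c_1^j$. Consecutive terms of the second series in \eqref{Lag}, taken at $c_1$, have ratio at most $qc/(j+1)$, so these indices carry at least half of its sum. Thus $H_l(-q)\ge e^{c_1}\cL_q(c_1)/2$. Also $h_l\le(n/p')\,e^{c+o(1)}$. Summing over these $l$,
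\[
\cK(-q)\ge\frac{c}{16\log n}\,e^{c_1-c}\Lambda_q(c_1).
\]
Here $c\ge1/q$ and $c-c_1=O(1)$, and concavity gives $\Lambda_q(c_1)\ge e^{-12}\Lambda_q(c)$. This proves \eqref{Goal}.

It remains to check that $A\in\Theta_a$. We have shown that $\tau\|[g]_n\|=o((1-\tau)/\sqrt n)$. Newton's interpolation formula at $q+1,\dots,q+p'$ gives $|\pi(k)|\le p'(2k)^{p'}\|[g]_n\|$ for $k\ge n$. Since $p'\log n=o(n)$, the sum $\sum_{k\ge n}p'(2k)^{p'}a^{-k}$ tends to $0$. Hence $|\tau g|<1-\tau\le|B|$ on $|z|\le1/a$, and $A$ has no zero there. \qed

\pf{Theorem \ref{ThmLow1}} The minimax risk is nonincreasing in $n$, so take $n=\lfloor pq/\log^5p\rfloor$. If $n\le d$, then $C=1-\delta z^d$ has $R(C)=\delta$ and gives the same law as $A=1$. Assume now that $n>d$.

Let $b=\lceil\log^2p\rceil$, $\ell=p/(4n)$ and $k_0=\lceil4b/\ell\rceil$. Then $q-2\ge bk_0$ for large $p$. Let $w(\phi)$ be the multiple of $\sin^{2b}\phi$ with mean $1$. For $s\in\{0,2\}$, put
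\[
\Phi_s(\phi)=p\phi+s\int_0^\phi w(x)\,\dd x,\qquad A_s(z)=\prod_\phi(1-e^{\di\ell\cos\phi}z),
\]
where the product runs over the $p+s$ zeros of $\cos\Phi_s$ in $(0,\pi)$. These zeros are symmetric about $\pi/2$, so $A_s$ is real, and $A_0\in\Theta_1$. Poisson's summation formula gives
\[
\sum_\phi e^{\di k\ell\cos\phi}=\sum_{l\in\mathbb Z}\frac{(-1)^l}{2\pi}\int_{-\pi}^\pi e^{\di k\ell\cos\phi}\,\Phi_s'(\phi)\,e^{2\di l\Phi_s(\phi)}\,\dd\phi.
\]
For $l\ne0$ and $k<n$, move the path to $\mathrm{Im}\,\phi=\mathrm{sign}(l)/b$. Since $w=O(b)$ in that strip, the integrand becomes $O(p\,e^{p/(2b)-|l|p/b})$. The difference $\Delta_k$ between the sums for $s=2$ and $s=0$ therefore satisfies
\[
\Delta_k=\frac1\pi\int_{-\pi}^\pi e^{\di k\ell\cos\phi}w(\phi)\,\dd\phi+O(2^{-b})=2\,b!\Big(\frac2{k\ell}\Big)^bJ_b(k\ell)+O(2^{-b}),
\]
where the Bessel function $J_b$ is bounded by $1$. Thus $|\Delta_k|\le3$ for $k<n$, and $\Delta_k=O(2^{-b})$ for $k_0\le k<n$.

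Now $A_0/A_2=\exp\sum_{k\ge1}\Delta_kz^k/k$. Let $G=\exp\sum_{k<k_0}\Delta_kz^k/k$ and $B=[G]_{q-1}$. The series $G$, $1/G$ and $G((1+1/k_0)z)$ all have $\|\cdot\|_W$ norm $p^{O(1)}$. Hence $\|G-B\|_W\le p^{O(1)}2^{-b}$. It follows that $B$ is causal and that
\[
\|[A_0/(A_2B)-1]_n\|_W\le p^{O(1)}2^{-b}.
\]
The polynomial $A_2B$ has degree at most $d$ and has $p+2$ zeros on $\dT$. We conclude by \eqref{KL} and Lemma \ref{LemUnit}. \qed

\pf{Proposition \ref{PropPre}} We need three lemmas, which will also serve in the next two proofs. Put $m=\lfloor n/\log^2n\rfloor$ and $\cZ(h)=\int h\,(|V|^2-n)$.

\begin{alem}\label{LemV}
Each of the following holds w.h.p.
\begin{enumerate}
\item $\cZ(h)=O(\sqrt{n\log n})\,\|h\|$ for all $h$ in any given family of at most $n^3$ trigonometric polynomials of degree at most $2m$.
\item $\frac n2\|g\|^2\le\|[gV]_n\|^2\le\|gV\|^2\le2n\|g\|^2$ for all polynomials $g$ of degree at most $m$.
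\item $\|g\|\le e^{6\log^3n}\|[gV]_n\|$ for all polynomials $g$ of degree at most $n-m$.
\end{enumerate}
\end{alem}
\begin{proof}
The Hanson-Wright inequality \cite{RV} bounds the probability that a centered real quadratic form in $V$ exceeds $t$ in modulus by $2\exp(-c_0\min(t^2/\alpha^2,t/\beta))$. Here $\alpha$ and $\beta$ are the Frobenius and operator norms of its matrix, and $c_0>0$ depends on the noise law. For $\cZ(h)$ we have $\alpha\le\sqrt n\|h\|$ and $\beta\le\|h\|_\infty\le\sqrt{4m+1}\|h\|$. This proves (1).

Apply (1) to $n$ equally spaced translates of the de la Vall\'ee Poussin kernel whose coefficients equal $1$ up to degree $m$ and vanish from degree $2m$. By Bernstein's inequality, the convolution of $|V|^2$ with this kernel is $n+o(n)$ uniformly on $\dT$. Hence $\|gV\|^2=(n+o(n))\|g\|^2$. The part $gV-[gV]_n$ involves only the polynomial formed by the last $m$ values of $V$. Its squared supremum is $O(m\log n)=o(n)$ w.h.p., by sub-Gaussianity on the same grid. This proves (2).

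For (3), let $r^m=n^{-5}$ and let $\|\cdot\|_r$ be the $L^2$ norm on $r\dT$. Since $V_1$ has a bounded density, $\dP(|V(z)|<t)=O(t)$ uniformly in $z$. So w.h.p. $|V|\ge n^{-3}$ on $r\dT$ outside a set of normalized measure $n^{-2}$. That set carries at most a fraction $1/n$ of $\|g\|_r^2$. Therefore
\[
\tfrac12n^{-3}r^{n-m}\|g\|\le\|gV\|_r\le\|[gV]_n\|+2n\,r^n\|g\|,
\]
and the last term is absorbed by the left-hand side.
\end{proof}

Let $\varphi_k$ now be the orthonormal polynomials for the weight $|C|^2$. Consider the vector polynomial
\[
u=m^{-1/2}(C\varphi_k^*)_{0\le k<m-d}=\sum_{j<m}u_jz^j,
\]
write $|u|$ for its pointwise euclidean norm, and let $\nu=|u|^2$ on $\dT$. The function $1-\nu$ is the Christoffel filter of \cite{Os}. The filter $u$ cancels every root of $C$ while being almost all-pass.

\begin{alem}\label{LemU}
We have $u(0)\ne0$, $|u(z)|\le\max(1,|z|)^m$, $\int(1-\nu)=d/m$ and $\sum j|u_j|^2\le d$.
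\end{alem}
\begin{proof}
First, $\varphi_k^*(0)\neq0$. The $C\varphi_k$ are $m-d$ orthonormal polynomials of degree less than $m$. So $\int\nu=1-d/m$, and $\nu\le1$ by Bessel's inequality. The maximum principle extends this bound off $\dT$. Let $v=C\varphi_k^*$. Since $\varphi_k^*$ is orthogonal to $z,\dots,z^k$ for the weight $|C|^2$,
\[
\sum j|v_j|^2=\langle zv',v\rangle=\int\mathrm{Re}(zC'/C)\,|v|^2.
\]
The same formula holds with $\wt C$ in place of $C$. Both quantities are nonnegative, and they sum to $d$ because $\mathrm{Re}(zC'/C+z\wt C'/\wt C)=d$ on $\dT$.
\end{proof}

Let $\cF=\{P/C:\deg P\le d+1\}$, with complex numerators. For $f\in\cF$, put $x(f)=[fV]_n$ and $\|f\|_\nu^2=\int|f|^2\nu$. The map $Tx=[ux]_n$ is a contraction commuting with $S$. We have $Tx(f)=[ufV]_n$, and $uf$ is a vector polynomial of degree at most $m$. By Lemma \ref{LemV}(2), w.h.p., for all $f\in\cF$,
\begin{equation}\label{RIP}
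\tfrac12\|ufV\|^2\le n\|f\|_\nu^2\le2\|Tx(f)\|^2\le2\|x(f)\|^2.
\end{equation}
Lemma \ref{LemV}(1), applied to $g\nu$ for $g$ in an orthonormal basis of $(\cF,\|\cdot\|_\nu)$, gives w.h.p.
\begin{equation}\label{ZF}
|\cZ(f\nu)|\lesssim\sqrt{nd}\,\|f\|_\nu\qquad(f\in\cF).
\end{equation}
Define the sum of two nonnegative Hermitian forms
\[
\cE(f)=\big(\|x(f)\|^2-\|Tx(f)\|^2\big)+\big(\|ufV\|^2-\|Tx(f)\|^2\big).
\]
By \eqref{RIP}, $\cE(f)\le3\|x(f)\|^2$. We have $\dE\|TV\|^2=\sum(n-j)|u_j|^2\ge n-nd/m-d$, and similarly for $SV$. So Markov's inequality gives $\cE(1)+\cE(z)\lesssim d$ w.h.p. Apply the Cauchy-Schwarz inequality to both forms at the pair $(f,1)$. Since $\langle ufV,uV\rangle=n\int f\nu+\cZ(f\nu)$, we obtain
\begin{equation}\label{Dec}
|\langle x(f),V\rangle|\lesssim\sqrt{d\,\cE(f)}+n\Big|\int f\nu\Big|+|\cZ(f\nu)|.
\end{equation}
The middle term needs care, because $f$ may have poles in the closed disc.

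\begin{alem}\label{LemJ}
W.h.p., for all $f\in\cF$ with $f(0)=0$ and $\|x(f)\|\le n$,
\[
\Big|\int f\nu\Big|\lesssim\frac dn+\int(|uf|-2)_+^2.
\]
\end{alem}
\begin{proof}
The function $U=\max(\log|z|,n^{-1}\log|u|)$ is continuous and subharmonic, and equals $\log|z|$ for $|z|\ge1$. Hence $U(z)=\int\log|z-\zeta|\,\dd\mu(\zeta)$ for a deterministic probability measure $\mu$, supported on $\{|z|\le1,\ |u|\ge|z|^n\}$. Its moments $\int\zeta^k\dd\mu$ vanish for $k\ge1$. So sweeping $\mu$ onto $\dT$ with the Poisson kernel gives Lebesgue measure, and sweeping $|u|^2\mu$ gives a density $\lambda$ with $0\le\lambda\le1$.

We first show that $\lambda$ is close to $1$. The Green function of the disc has $\mu$-average $-U$, so the Riesz decomposition of $|u|^2$ gives
\[
\int\nu-\int|u|^2\dd\mu=\frac2\pi\iint_{|z|<1}(-U)|u'|^2\le\frac2{\pi n}\iint_{|z|<1}|u'|^2\log\frac1{|u|}.
\]
A nonconstant coordinate $v$ of $u$ satisfies $|v|\le|u|$ and takes each value at most $m$ times. Writing $\log(1/|v|)\le\log n+\log^+(1/(n|v|))$ and changing variables in the second term,
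\[
\iint_{|z|<1}|v'|^2\log\frac1{|v|}\le\pi\log n\sum j|v_j|^2+\frac{\pi m}{2n^2}.
\]
Summing over the coordinates and using Lemma \ref{LemU},
\begin{equation}\label{Mass}
\int(1-\lambda)=\int(1-|u|^2)\,\dd\mu\lesssim d/n.
\end{equation}
Since $\dE\log^+(1/|V(z)|)=O(1)$ uniformly in $z$, Markov's inequality also gives $\int(1-|u|^2)\log^+(1/|V|)\,\dd\mu\lesssim d/n$ w.h.p.

Now let $F\in\cF$ satisfy $F(0)=1$ and $\|x(F)\|\le n$. For $b\ne0$,
\[
\int\log|1-\zeta/b|\,\dd\mu(\zeta)=U(b)-\log|b|\ge0,
\]
with equality when $C(b)=0$, because then $u(b)=0$. Therefore $\int\log|F|\,\dd\mu\ge0$. The vector polynomial $uFV-u\,x(F)$ is divisible by $z^n$, has degree less than $n+m$, and has norm at most $3n$ by \eqref{RIP}. Dividing by $|u|\ge|z|^n$ shows that $|FV|\le n^2$ on the support of $\mu$. With $t=|u|^2$, the inequality $t\log(1/t)\le1-t$ then gives, on that support,
\[
\log|F|\le t\log|uF|+(1-t)\big(1+2\log n+\log^+(1/|V|)\big).
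\]
Integrate against $\mu$. As $\log|uF|$ is subharmonic, we obtain
\begin{equation}\label{Jen}
0\le\int\lambda\log|uF|+\wt O(d/n).
\end{equation}

Apply \eqref{Jen} to $F=1+e^{\di\phi}f/4$, and average over $\phi$ with the weight $1+\cos(\phi-\phi_0)$. The average of $\log|uF|$ is at most $\mathrm{Re}(e^{\di\phi_0}f)/8$ where $|f|\le4$, and at most $|uf|$ elsewhere. Choose $\phi_0$ so that $e^{\di\phi_0}\int_{|f|\le4}\lambda f\le0$. Since $\int|\lambda-\nu|\lesssim d/n$ by \eqref{Mass} and Lemma \ref{LemU}, we get
\[
\Big|\int f\nu\Big|\lesssim\frac dn+\int_{|f|>4}|uf|.
\]
Where $|uf|>3$, we have $|uf|\le3(|uf|-2)^2$. The rest of $\{|f|>4\}$ lies in $\{|u|<3/4\}$, which has measure $\wt O(d/n)$.
\end{proof}

Take $x(f)\in\cX_d$ of norm $\sqrt d$. Then $f(0)=0$ and $\|f\|_\nu^2\le2d/n$. By \eqref{ZF} and Lemma \ref{LemJ}, each term in \eqref{Dec} is $\wt O(d)$. Hence $\|\Pi_dV\|^2\lesssim d$. The estimate of $\|V\|^2$ is Lemma \ref{LemV}(1) with $h=1$. The last assertion follows from \eqref{RIP} and $\min(1,|f|^2)\le|f|^2\nu+1-\nu$. \qed

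\pf{Proposition \ref{PropNoise}} The bound \eqref{ZF} is too weak here. It improves for filters of nearly constant modulus whose zeros lie in the disc, because their phase is determined by their modulus.

\begin{alem}\label{LemW}
Suppose that $d^2\le n\log^2n$ and fix $K$. For $j<d$, let $\cW_j$ be the set of $f=zP/C$ such that $P$ has degree $j$, all its zeros lie in $|z|\le1-n^{-2}$, and $\||f|-1\|_\nu^2\le(d/n)\log^Kn$. W.h.p., $|\cZ(f\nu)|\lesssim\sqrt n$ for all $j$ and all $f\in\cW_j$, with an exponent depending on $K$.
\end{alem}
\begin{proof}
If $\cW_j$ is not empty, fix a deterministic element $f_0=zP_0/C$. For $f\in\cW_j$, let $v=\log|f/f_0|$ on $\dT$. The function $P/P_0$ has no zero or pole in $1\le|z|\le\infty$. So, up to a unimodular constant which we ignore, $f/f_0=e^{v-\di Hv}$, where $H$ is the conjugation operator. Each zero contributes $O(\log n)$ to the total variation of $v$, which is therefore $\wt O(d)$.

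Outside a set of measure $\wt O(d/n)$, we have $\nu\ge1/2$ and $|f|,|f_0|\in[2/3,3/2]$. Hence $|\{|v|>1\}|\lesssim d/n$, and the truncation $v_0$ of $v$ to $[-2,2]$ satisfies $\|v_0\|^2\lesssim d/n$. Put $\psi=e^{-\di H(v-v_0)}$ and $e_0=f_0/|f_0|$. Since $H$ is a contraction of $L^2$,
\begin{equation}\label{Phase}
\|f-\psi e_0\|_\nu^2\lesssim d/n.
\end{equation}

We now estimate the regularity of $\psi$, identifying $\dT$ with $\mathbb R/\mathbb Z$. Write $v-v_0=\sum_bv_b$, where $b=2,4,8,\dots$ and $v_b=\mathrm{sign}(v)\min((|v|-b)_+,b)$. Only $O(\log n)$ layers are nonzero. The layer $v_b$ is carried by those component arcs $I$ of $\{|v|>b/2\}$ on which $|v|$ exceeds $b$. Each uses variation at least $b$, so there are $\wt O(d/b)$ of them, and their total length is $\wt O(d/n)$.

Fix such an arc, and put $g=H(v_b\mathbf 1_I)$ and $\beta=b|I|$. Let $1/(2n)\le h\le1$ and $|s|\le h$. At distance $y$ from $I$, the kernel of $H$ gives $|g|=O(\beta/y)$, and also $|g(\cdot+s)-g|=O(h\beta/y^2)$ if $y\ge2h$. Using the first bound when $\beta\le h$ and the second when $\beta>h$,
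\[
\int\min(1,|g(\cdot+s)-g|)\lesssim|I|+\sqrt{hb|I|}.
\]
Sum over $I$ by the Cauchy-Schwarz inequality, and then over $b$. This gives
\begin{equation}\label{Modu}
\sup_{|s|\le h}\int|\psi(\cdot+s)-\psi|\lesssim d\sqrt{h/n}.
\end{equation}
Let $\psi_1$ be obtained by averaging $\psi$ over dyadic arcs of length in $(1/(2n),1/n]$. By \eqref{Modu} and $|\psi|=1$, we have $\|\psi-\psi_1\|^2\lesssim d/n$. Again by \eqref{Modu}, the moduli of the coefficients of $\psi$ on the $L^2$-normalized Haar functions of length $h$ sum to $\wt O(d/\sqrt n)=\wt O(1)$. So $\psi_1$ is a combination of at most $2n$ fixed Haar functions $\chi$, the constant included, with coefficients of total modulus $\wt O(1)$.

Let $\Pi$ be the orthogonal projection of $L^2(\nu)$ on $\cF$, and $\cZ_1(g)=\cZ(\nu\,\Pi g)$. Lemma \ref{LemV}(1) gives $|\cZ_1(\chi e_0)|\lesssim\sqrt n$ w.h.p., for all $\chi$ and $j$. Together with \eqref{ZF} and \eqref{Phase},
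\[
|\cZ(f\nu)|\le|\cZ_1(\psi_1e_0)|+|\cZ_1(f-\psi_1e_0)|\lesssim\sqrt n+\sqrt{nd}\sqrt{d/n}\lesssim\sqrt n.\qedhere
\]
\end{proof}

Assume that $D^2\lesssim d$, and let $p\le j<d$. Choose real vectors $w$ and $r$ of norm $\sqrt n$ giving the orthogonal decompositions
\[
\cX_{j+1}=\cX_j\oplus\mathbb Rw=S\cX_j\oplus\mathbb Rr.
\]
Since $\|(\Pi_d-\Pi_p)V\|^2$ is the sum over $j$ of $\langle w,V\rangle^2/n$, we must show that $|\langle w,V\rangle|\lesssim\sqrt n$. None of the events used below depends on $j$. The map $f\mapsto x(f)$ is injective by \eqref{RIP}, and we write $f_x$ for the preimage of $x$.

The vector $r$ is proportional to the shifted residual of the fit of order $j$ on the first $n-1$ observations. By Proposition \ref{PropPre} for that sample, this shifted residual is within $D+\wt O(\sqrt d)$ of $SV$, and $\|SV\|=\sqrt n+\wt O(1)$. With the right choice of sign, we thus have $\|r-SV\|^2\lesssim d$. Consequently,
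\begin{equation}\label{Fwd}
\|f_r-z\|_\nu^2\lesssim d/n,\qquad\cE(f_r)\lesssim d.
\end{equation}

Let $x_1,\dots,x_j$ be an orthonormal basis of $\cX_j$. The Gram matrix of the $Sx_i$ is the identity minus a nonnegative matrix of rank at most one. So the projection on $S\cX_j$ is $\sum(Sx_i)(Sx_i)^\top+\gamma\gamma^\top/n$ for some $\gamma\in S\cX_j$. Writing $\Pi_{j+1}$ in two ways, we see that every Hermitian form $\mathfrak h$ on the complex span of $\cX_{j+1}$ satisfies
\begin{equation}\label{Disp}
\mathfrak h(w)=\mathfrak h(r)+\mathfrak h(\gamma)+n\sum_i\big(\mathfrak h(Sx_i)-\mathfrak h(x_i)\big).
\end{equation}
Taking $\mathfrak h(x)=|f_x(z)|^2$ with $z\in\dT$ and $C(z)\ne0$, and then $\mathfrak h(x)=\|Tx\|^2$, we find
\begin{gather}
|f_w|^2=|f_r|^2+|f_\gamma|^2\quad\text{on }\dT,\label{CD}\\
(n-\|Tw\|^2)+\|T\gamma\|^2=(n-\|Tr\|^2)+n\sum_i|(Tx_i)_n|^2,\label{En}
\end{gather}
where $(Tx)_n$ is the last entry of $Tx$. For deterministic $f$, $\dE|(Tx(f))_n|^2=\|f\|_\nu^2$. So the map $f\mapsto(Tx(f))_n$ on $(\cF,\|\cdot\|_\nu)$ has squared Hilbert-Schmidt norm $\wt O(d)$ w.h.p. By \eqref{RIP}, the last term of \eqref{En} is then $\wt O(d)$. So is the preceding one, by \eqref{Fwd}. Both terms on the left are nonnegative, hence
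\[
n-\|Tw\|^2\lesssim d,\qquad\|T\gamma\|^2\lesssim d.
\]
Now \eqref{RIP}, \eqref{Fwd} and \eqref{CD} give $\||f_w|-1\|_\nu^2\lesssim d/n$. They also give
\[
\|uf_wV\|^2=\|uf_rV\|^2+\|uf_\gamma V\|^2\le n+\cE(f_r)+4\|T\gamma\|^2\le n+\wt O(d),
\]
so that $\cE(f_w)\lesssim d$.

Finally, $f_w=zP/C$ with $\deg P=j$. If $P(b)=0$, then $w=Sy-by$ for a nonzero $y$ in the complex span of $\cX_j$. Since $w\perp y$, we have $b=\langle Sy,y\rangle/\|y\|^2$. The numerical radius of $S$ is $\cos(\pi/(n+1))\le1-n^{-2}$, so $f_w\in\cW_j$ for a suitable $K$. In \eqref{Dec} with $f=f_w$, the first term is $\wt O(d)$. The second is $\wt O(d)$ by Lemma \ref{LemJ}, because $(|uf_w|-2)_+\le|u|\,||f_w|-1|$. The third is $\wt O(\sqrt n)$ by Lemma \ref{LemW}. As $d\lesssim\sqrt n$, the proof is complete. \qed

\pf{Proposition \ref{PropSig}} Choose $A\in\Theta_\infty$ such that $f=A/C-1$ has $\|x(f)\|=D$, and let $\eta=D/\sqrt n$. The set $E=\{\nu<1/2\}$ has measure $\wt O(d/n)$, and \eqref{RIP} gives $\int_{E^c}|f|^2\le4\eta^2$.

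On $E$ we use a longer filter. Let $N=n-m-d$ and $v=C\varphi_N^*$, so that $\|v\|=1$, $\|v\|_\infty\le\sqrt n$ and $|v(0)|^2=1/\kappa_N(C)$. The polynomial $vf$ has degree at most $n-m$, and $[vfV]_n=[v\,x(f)]_n$. By Lemma \ref{LemV}(3), $\|vf\|_\infty\le M\eta$ with $M=n^{3/2}e^{6\log^3n}$.

Let $G$ be the outer function with $G(0)>0$ whose modulus is $M/|v|\ge1$ on $E$ and $1$ elsewhere. Jensen's inequality gives $\int\log|v|^2\ge-\log\kappa_N(C)$, while $\int_{E^c}\log|v|^2\le\int_{E^c}(|v|^2-1)\le|E|$. Therefore
\[
c:=2\int\log|G|\le\log\kappa_N(C)+\wt O(d/n)\le(1+o(1))\frac{d^2}n+\wt O(1/n).
\]
The last step uses Lemma \ref{LemKap}, with $d$ increased to $\lceil\log^3n\rceil$ if necessary.

Since $\log|G|\ge0$, the Taylor coefficients of $\log G$ are bounded in modulus by those of $\frac c2\frac{1+z}{1-z}$. Those of $G$ are thus bounded by the coefficients of $e^{c/2}e^{cz/(1-z)}$. By \eqref{Lag},
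\[
\|[G]_q\|_W\le e^{c/2}\cL_q(c)=\Lambda_q(c)^{1/2}.
\]
The function $g=(\wt C-z^q\wt A)/C$ is analytic in the closed disc, has modulus $|f|$ on $\dT$, and satisfies $[g]_q=s$, in the notation of Lemma \ref{LemR}. By construction $\|g/G\|^2\le5\eta^2$. Hence
\[
\|s\|_\infty^2\le\|[g/G]_q\|_W^2\,\|[G]_q\|_W^2\le5q\eta^2\Lambda_q(c).
\]
As $q\lesssim\sqrt n$, Lemma \ref{LemLam} gives $\Lambda_q(c)\le(1+o(1))\,\Lambda_q(d^2/n)^{1+o(1)}$. We conclude by Lemma \ref{LemR}. \qed

\pf{Theorem \ref{ThmSize}} Recall that the minimax risk is nonincreasing in $n$. For (1), let $n\sim\lambda(p^2/\log p+p^2q/\log^2p)$ with $\lambda>0$ fixed. For large $p$, we have $n\le p^3$ and $q^2/n\le p^{-1+o(1)}$. By Lemma \ref{LemLam}, $\Lambda_q(d^2/n)\le p^{1/4}$ if $\lambda$ is large, and Theorem \ref{ThmUp} applies. If $\lambda$ is small, then $\Lambda_q(p^2/n)\ge p^{12}$, and Theorem \ref{ThmLow} applies.

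For (2), let $\Lambda_q(c)=p^2$ and $n_0=p^2/c$. Lemma \ref{LemLam} shows that $n_0=p^{2+o(1)}$, and that $\Lambda_q(c/K_0)\le p$ for an absolute constant $K_0>2$. Fix $\veps\in(0,1)$ and put $t=\log(1+\veps)/\log K_0$. Convexity in $\log c$ gives
\[
\Lambda_q(c/(1+\veps))\le p^{2-t},\qquad\Lambda_q((1+\veps)c)\ge p^{2+t}.
\]
Since $d\sim p$ and $q=p^{o(1)}$, Theorem \ref{ThmUp} applies at $n=\lceil(1+2\veps)n_0\rceil$, and Theorem \ref{ThmLow} applies at $n=\lfloor n_0/(1+\veps)\rfloor$. Thus $n_a^*\sim n_0$. In the two special cases, Lemma \ref{LemLam} gives $c\sim2\log p$ and $4\sqrt{qc}\sim2\log p$ respectively.

Assertion (3) follows from Theorems \ref{ThmLow1} and \ref{ThmUp1}, because $d\le2p$. \qed

\end{document}
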